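# The Exact Asymptotic Price of Anarchy of Optimal Convex Tariffs for Non-Profit Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-profit utility divides its cost among users who may choose their demand strategically. Under average cost pricing, the users can lose almost all of the optimal surplus. Serial cost sharing does better: with $N$ users and a quadratic cost, it guarantees a fraction asymptotic to $2/\ln N$.

We find the best possible guarantee, including its leading constant. We consider all budget balanced tariffs whose bills are continuous, non-negative, zero at zero demand, and convex in the user's own demand. For every smooth convex cost $C$ whose marginal cost, measured from its value at zero, has elasticity bounded away from zero and infinity, the best price of anarchy is $(\kappa(C)+o(1))/\ln N$, and we give a formula for $\kappa(C)$. Quadratic costs have $\kappa\approx2.455$. Serial cost sharing has a strictly smaller constant for every such cost, and over the power costs it falls short by an unbounded factor. For polynomial costs with non-negative coefficients, a new tariff in closed form attains the optimal constant.

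## 1. Introduction

Metering and automation let electricity customers anticipate how their consumption affects their bills. A cooperative or regulated utility has limited means to respond, because its revenue must equal its cost. It can only decide how to divide that cost.

Barreto, Mojica-Nava and Quijano [1] study the usual division, in which every unit is sold at the average cost. Their main theorem concerns the *price of anarchy*, the worst ratio between the customer surplus at an equilibrium and the optimal surplus. It states that this ratio is non-negative, and that it tends to zero as the population grows when the price is linear and the users have a common linear valuation. Their remedy restores efficiency but gives up budget balance.

In this work we keep budget balance and determine, to leading order in the number of users, how much surplus the best convex tariff with non-negative bills guarantees.

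### 1.1 Literature Review

The price of anarchy originates in [2]. The work closest to ours is by Moulin [4], who analyzes average cost pricing, incremental cost sharing, and the serial rule of Moulin and Shenker [3]. He shows that the average and serial rules guarantee at least $1/N$ for convex costs. For quadratic costs, the guarantee of average cost pricing has order $1/N$, while that of the serial rule is
$$\Big(\sum_{k=1}^N\frac1{2k-1}\Big)^{-1}\sim\frac2{\ln N}.$$
Mosk-Aoyama and Roughgarden [5] study these two rules as queueing disciplines. Harks and Miller [6] bound the efficiency of incremental, marginal cost, and average cost pricing over classes of costs.

Recently, Egozcue [7] proved two conjectures of Moulin: the quadratic value above is a lower bound for the serial rule when the marginal cost is concave, and an upper bound when it is convex. He points out that this does not resolve the problem of finding the optimal mechanism, raised in [4, Section 7]. We solve that problem asymptotically for the tariffs and costs described in the abstract.

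Full efficiency is possible if bills may be negative. Moulin [8] characterizes efficient cost sharing methods and shows that they can balance the budget exactly when the cost is a polynomial of degree at most $N-1$. These methods may pay users who consume nothing.

We borrow three ideas. The reduction to linear valuations comes from [9] and [4]. Our tariffs start from the serial formula of [3]. Averaging over random instances and integrating by parts is a standard device in auction theory [10], which also yields logarithmic losses of user surplus in [11].

### 1.2 Contributions

Under Assumptions A and B below, we obtain the following results.

- We find the limit $\kappa(C)$ of $\ln N$ times the best price of anarchy, for each individual cost $C$ (Theorem 1). The zero limit in [1] concerns one tariff and quadratic costs, and has no matching guarantee.
- We find the corresponding limit for the serial rule and prove that it is always strictly smaller (Theorem 2). For the cost $g^{d+1}$, the optimal constant is at least $(d+1)/4$ times the serial one.
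- We construct tariffs that approach $\kappa(C)$. For polynomial costs with non-negative coefficients we give one in closed form, whose reciprocal price of anarchy is optimal up to an additive $O(\ln\ln N)$ (Theorem 3).

### 1.3 Organization of the Paper

Section 2 describes the model and states the main result. Section 3 presents the tariffs, and Section 4 discusses limitations and open questions. All proofs are in the Appendix.

## 2. Background

### 2.1 Notation

The vector $\boldsymbol q\in\mathbb R^N_{\ge0}$ lists the demands, $\boldsymbol q_{-i}$ omits user $i$, and $g=\|\boldsymbol q\|=\sum_iq_i$ is the total demand. Dots denote derivatives of functions of one variable, and subscripts such as $P_s$ denote partial derivatives. Given $\boldsymbol q$, let
$$n(x)=\#\{j:q_j>x\},\qquad s(x)=\sum\nolimits_j\min\{q_j,x\}.$$
Thus $s(x)$ is the total demand when everybody is capped at $x$, and $\dot s=n$ almost everywhere.

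### 2.2 Model of the Electricity System

Supplying $g$ units costs $C(g)$, and $p(g)=C(g)/g$ is the average cost. User $i$ has a valuation $v_i$, receives a bill $t_i(\boldsymbol q)$, and earns $U_i(\boldsymbol q)=v_i(q_i)-t_i(\boldsymbol q)$. We write
$$b=\dot C(0),\qquad W(g)=\dot C(g)-b,\qquad C^*(m)=\max_{x\ge0}\{mx-C(x)\}.$$

**Assumption A.**

1. Each $v_i$ is differentiable, concave and non-decreasing on $[0,\infty)$, with $v_i(0)=0$.
2. The cost is continuously differentiable on $[0,\infty)$, with $C(0)=0$ and $b\ge0$. On $(0,\infty)$ it has a continuous second derivative $\ddot C>0$, and there are constants $0<\alpha_0\le\alpha_1$ such that $\alpha_0\le g\ddot C(g)/W(g)\le\alpha_1$.

This covers the quadratic cost $\beta g^2+bg$ used in [1], and more generally every finite sum
$$C(g)=bg+\sum\nolimits_j\beta_jg^{1+d_j},\qquad \beta_j>0,\quad d_j>0,\quad d:=\max\nolimits_jd_j.\tag{1}$$

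**Assumption B.** The tariff $t=(t_1,\dots,t_N)$ is continuous and satisfies:

1. $\sum_it_i(\boldsymbol q)=C(\|\boldsymbol q\|)$;
2. $t_i(\boldsymbol q)\ge0$, with equality when $q_i=0$;
3. $t_i$ is convex in $q_i$.

We call such tariffs *admissible*. They may depend on $C$, on $N$, and on the identities of the users, but not on the valuations. Convexity of the bill is also assumed in [1]. Average cost pricing, $t_i=q_ip(g)$, is admissible under Assumption A. So is the serial rule
$$\sigma_i(\boldsymbol q)=\int_0^{q_i}\dot C(s(x))\,dx.$$

### 2.3 System with Strategic Users

#### 2.3.1 Optimal and Nash Equilibria

An optimal demand $\boldsymbol\mu$ maximizes the customer surplus $\sum_iv_i(q_i)-C(\|\boldsymbol q\|)$. A Nash equilibrium (NE) is a demand $\boldsymbol\xi$ at which each $\xi_i$ maximizes $U_i(\cdot,\boldsymbol\xi_{-i})$. The price of anarchy of a tariff, and its best value, are
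$$r_N(t)=\inf\frac{\sum_iU_i(\boldsymbol\xi)}{\sum_iv_i(\mu_i)-C(\|\boldsymbol\mu\|)},\qquad r_N^*=\sup_{t\text{ admissible}}r_N(t).$$
The infimum runs over all valuations with positive optimal surplus and all their equilibria. Larger values are better.

Let $m_i(\boldsymbol q)$ be the right derivative of $t_i$ with respect to $q_i$, and define
$$S(\boldsymbol q)=\sum\nolimits_i\big(q_im_i(\boldsymbol q)-t_i(\boldsymbol q)\big),\qquad M(\boldsymbol q)=\max\nolimits_im_i(\boldsymbol q).$$
The next lemma collects the standard reduction [4, 9] and a standard existence criterion.

**Lemma 1.** *Let Assumptions A and B hold.*

*(a) $S(\boldsymbol q)\ge r_N(t)\,C^*(M(\boldsymbol q))$ for every $\boldsymbol q$.*

*(b) If each $t_i$ is differentiable in $q_i$ and $S\ge\theta\,C^*(M)$ everywhere, for some $\theta\ge0$, then $r_N(t)\ge\theta$.*

*(c) If $t_i(\boldsymbol q)/q_i\to\infty$ as $q_i\to\infty$, uniformly in $\boldsymbol q_{-i}$ and for each $i$, then a NE exists for all valuations.*

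#### 2.3.2 Electricity System Inefficiency

For $0<z<g$ define
$$K(z,g)=\frac{C(g)}{C(z)}\,\ln\frac{p(g)}{p(g)-p(z)},\qquad \kappa(C)=\inf_{0<z<g}K(z,g),$$
where the infimum is over both variables. Our main result is the following.

**Theorem 1.** *Let Assumption A hold. Then $1\le\kappa(C)<\infty$, and the best price of anarchy of an admissible tariff satisfies*
$$\lim_{N\to\infty}r_N^*\ln N=\kappa(C).$$
*The limit is the same if we allow only symmetric admissible tariffs that have a NE for all valuations.*

For the costs in (1), the constant depends only on the largest exponent.

**Corollary 1.** *For a cost of the form (1),*
$$\kappa(C)=\kappa_d:=\min_{0<\gamma<1}\frac{-\ln(1-\gamma)}{\gamma^{1+1/d}}=\frac{d\,(1+c_d)^{1+1/d}}{(d+1)\,c_d},$$
*where $c_d$ is the unique positive solution of $c\ln(1+1/c)=d/(d+1)$.*

The serial rule never reaches the optimal constant.

**Theorem 2.** *Let Assumption A hold. Then*
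$$\lim_{N\to\infty}r_N(\sigma)\ln N=\kappa_\sigma(C):=\inf_{g>0}\frac{\big(\int_0^g\sqrt{\ddot C(x)}\,dx\big)^2}{g\dot C(g)-C(g)},$$
*and $\kappa_\sigma(C)<\kappa(C)$.*

**Example 1.** For $C(g)=bg+\beta g^{d+1}$, direct integration gives $\kappa_\sigma=4/(d+1)$. The first values, rounded, are as follows.

| Cost | $c_d$ | Serial constant | Optimal constant |
|---|---|---|---|
| Quadratic ($d=1$) | 0.398 | 2 | 2.455 |
| Cubic ($d=2$) | 0.874 | 1.333 | 1.957 |
| Quartic ($d=3$) | 1.363 | 1 | 1.732 |

As $d$ grows, the serial constant tends to zero, while $\kappa_d\ge1$.

## 3. Budget Balanced Mechanism

The serial rule charges $\dot C(s(x))$ for a user's $x$-th unit, so the largest user faces the full marginal cost. By Lemma 1, it is this highest marginal price that determines the optimal surplus in the worst case. Our tariffs lower the highest price and recover the difference from earlier units.

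To keep the budget balanced, the price of the $x$-th unit must then depend on the total demand as well. We write it as $P(s(x),g)$.

**Lemma 2.** *Let Assumption A hold and let $0<\kappa'<\kappa(C)$. There is a twice continuously differentiable function $P(s,g)$ on $\{0\le s\le g,\ g>0\}$ such that:*

*(i) $P\ge0$, $P_s\ge0$, $P(g,g)\le\dot C(g)$, and $\int_0^gP(s,g)\,ds=C(g)$;*

*(ii) $|P-b|+gP_s+g|P_g|+g^2|P_{gg}|$ is at most a constant times $W(g)$;*

*(iii) $\big(\int_0^g\sqrt{P_s(s,g)}\,ds\big)^2\ge\kappa'\,C^*(P(g,g))$.*

The bill $\int_0^{q_i}P(s(x),g)\,dx$ is balanced, but nothing so far makes it convex in $q_i$, because $g$ moves with $q_i$. We therefore apply $P$ only to the units below a cap $a$, average over the cap, and add a small transfer with large curvature.

Fix a small $\varepsilon>0$ and put $\delta=\varepsilon^3$. Let $\pi$ be a fixed smooth probability density supported in $[1/2,1]$, and let $\psi(u)=\int_0^u\min\{1,w/\delta\}\,dw$. For $\boldsymbol q\ne0$ define
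$$
\begin{aligned}
D_i(\boldsymbol q,a)&=\int_0^{\min\{q_i,a\}}\big[P(s(x),s(a))-\dot C(s(x))\big]\,dx,\\
I_i(\boldsymbol q)&=\int_0^\infty\frac{s(a)}g\,D_i(\boldsymbol q,a)\,\pi\Big(\frac a{\delta g}\Big)\frac{da}{\delta g},\\
Z_i(\boldsymbol q)&=(p(g)-b)\Big[g\,\psi(q_i/g)-q_i\sum\nolimits_j\psi(q_j/g)\Big].
\end{aligned}
$$
The tariff is
$$t_i=(1-\varepsilon)(\sigma_i+I_i)+\varepsilon\,q_ip(g)+\varepsilon^2Z_i,\qquad t_i(\boldsymbol 0)=0.\tag{2}$$

### 3.1 Mechanism's Properties

**Proposition 1.** *Let Assumption A hold, and fix $\kappa'$ and $P$ as in Lemma 2. For all sufficiently small $\varepsilon$ and every $N$, the tariff (2) is symmetric and admissible, and it has a NE for all valuations. Moreover,*
$$\liminf_{N\to\infty}r_N(t)\ln N\ge(1-O(\varepsilon))\,\kappa',$$
*where the implied constant does not depend on $\varepsilon$.*

The mechanism is also individually rational, since a user can secure a zero profit by consuming nothing.

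### 3.2 A Tariff in Closed Form

When the average cost is convex, a simpler schedule needs no correction. With $c_d$ as in Corollary 1, let
$$t_i(\boldsymbol q)=bq_i+(p(g)-b)\int_0^{q_i}\frac{(d+1)\,s(x)}{c_d\,g+s(x)}\,dx,\qquad t_i(\boldsymbol 0)=0.\tag{3}$$

**Theorem 3.** *Let Assumption A hold. Suppose that $p$ is convex and that $g\dot p(g)\le d\,(p(g)-b)$ for all $g>0$, where $d\ge1$. Then (3) is admissible, has a NE for all valuations, and satisfies, for every $N$,*
$$\frac1{r_N(t)}\le\frac{\ln N+\ell+2}{\kappa_d}+\frac{\kappa_d(d+1)^2}{2\ell},\qquad \ell=\ln(1+1/c_d).$$
*If $C$ has the form (1) with all $d_j\ge1$ and $d=\max_jd_j$, then these hypotheses hold and*
$$\frac{\ln N-\ln\ln N}{\kappa_d}-O(1)\le\frac1{r_N^*}\le\frac1{r_N(t)}\le\frac{\ln N}{\kappa_d}+O(1).$$

**Example 2.** For the linear price $p(g)=\beta g+b$ of [1], the tariff (3) sells a user's $x$-th unit at the price
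$$b+\frac{2\beta\,g\,s(x)}{c_1g+s(x)}.$$
Every equilibrium retains at least a fraction $(\kappa_1-o(1))/\ln N$ of the optimal surplus, where $\kappa_1\approx2.455$. No admissible tariff guarantees a larger constant.

## 4. Conclusions and Future Directions

Under Assumptions A and B, the best price of anarchy of a non-profit utility is asymptotic to $\kappa(C)/\ln N$. The serial rule does not attain this constant. The tariffs that approach it charge the largest users less than the marginal cost when no single user has a large share of the demand.

The comparison with the serial rule is asymptotic. The lower order terms decay slowly, and we make no claim about which tariff is better at a given population size. Our tariffs also use the distribution of demands, as the serial rule does, whereas the mechanism of [1] broadcasts only their sum.

We leave open the exact value of $r_N^*$, whether the $\ln\ln N$ term in Theorem 3 is necessary, and the cases of non-convex bills and of costs outside Assumption A.

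## 5. Appendix

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $C$ and on auxiliary functions that have already been fixed. They do not depend on $N$, on the demands, or on $\varepsilon$. We abbreviate $W=W(g)$ and $\kappa=\kappa(C)$.

### 5.1 Preliminary Estimates

Assumption A gives $\Lambda^{\alpha_0}\le W(\Lambda g)/W(g)\le\Lambda^{\alpha_1}$ for $\Lambda\ge1$. Hence $p(g)-b=\int_0^1W(ug)\,du$ lies between $W/(1+\alpha_1)$ and $W/(1+\alpha_0)$. Since $g\dot p=W-(p-b)$ and $\ddot C=2\dot p+g\ddot p$, we get
$$p-b,\ \ g\dot p,\ \ g\ddot C=\Theta(W),\qquad g^2\ddot p=O(W).\tag{4}$$
If $m\le b+O(W)$, the maximizer defining $C^*(m)$ is $O(g)$. Also, $C^*(b)=0$ and $C^*(p(g))\ge\frac g2(p(g)-p(g/2))$. Therefore
$$C^*(p(g))=\Omega(gW),\quad\text{and for }m\le b+O(W),\ C^*\text{ is }O(g)\text{-Lipschitz and }O(gW).\tag{5}$$

For $0<z<g$ we use the parameters
$$\gamma=\frac{p(z)}{p(g)}=\frac1{1+c},\qquad \ell=-\ln(1-\gamma)=\ln\Big(1+\frac1c\Big),\qquad K(z,g)=\frac gz\,\frac\ell\gamma.\tag{6}$$
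In particular $K\ge\max\{g/z,\ell\}$, so $1\le\kappa<\infty$.

Let $f$ be absolutely continuous on $[0,g]$. Using $\dot s=n$, and integrating by parts in the second line, we obtain
$$\sum_i\int_0^{\min\{q_i,a\}}f(s(x))\,dx=\int_0^{s(a)}f,\tag{7}$$
$$\sum_i\Big[q_if(s(q_i))-\int_0^{q_i}f(s(x))\,dx\Big]=\int_0^gx\,n(x)^2\dot f(s(x))\,dx.\tag{8}$$
If $f$ is non-decreasing and $0<\varepsilon<1$, apply the Cauchy–Schwarz inequality to $\int n\sqrt{\dot f(s)}\,dx$ on $[\varepsilon g/N,g]$. Since $s(\varepsilon g/N)\le\varepsilon g$, this gives
$$\int_0^gx\,n^2\dot f(s)\,dx\ge\frac1{\ln(N/\varepsilon)}\Big(\int_{\varepsilon g}^g\sqrt{\dot f}\Big)^2.\tag{9}$$

When we vary one demand $y=q_i$, we write $G=\|\boldsymbol q_{-i}\|$, $g=G+y$, and
$$\rho(x)=x+\sum\nolimits_{j\ne i}\min\{q_j,x\}.$$
The function $\rho$ does not depend on $y$, satisfies $\dot\rho\ge1$, and equals $s$ on $[0,y]$.

**Proof of Lemma 1.** Assumption B gives $m_i\ge0$ and $q_im_i\ge t_i$. Thus every term of $S$ is non-negative. Moreover, $M\ge p(g)>b$, and so $C^*(M)>0$, whenever $\boldsymbol q\ne0$.

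(a) Take $v_i(x)=m_i(\boldsymbol q)x$. By convexity $\boldsymbol q$ is a NE. Its surplus is $S(\boldsymbol q)$, and the optimal surplus is $C^*(M(\boldsymbol q))$.

(b) We have $\theta\le1$, because $S\le Mg-C(g)\le C^*(M)$. At a NE, $\dot v_i(\xi_i)\le m_i(\boldsymbol\xi)$, with equality if $\xi_i>0$. By concavity, $v_i(x)\le A_i+m_ix$ for all $x\ge0$, where $A_i=v_i(\xi_i)-m_i\xi_i\ge0$. The equilibrium surplus is $\sum_iA_i+S$, and the optimal surplus is at most $\sum_iA_i+C^*(M)$. Their ratio is at least $\theta$.

(c) For some $Q$, every demand above $Q$ gives a negative profit and is worse than zero demand. By Rosen's theorem [12, Theorem 1], a game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has a NE. Apply it on $[0,Q]^N$. ∎

### 5.2 Price of Anarchy of an Arbitrary Tariff

We first prove the upper bound in Theorem 1.

**Lemma 3.** *Under Assumption A, $\limsup_{N}r_N^*\ln N\le K(z,g)$ for all $0<z<g$.*

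**Proof.** Here $z$ and $g$ are fixed numbers, and the demand vector is random. Put $k=\ln N$, and let $H$ be binomial with parameters $N$ and $k/N$. We replace $\gamma$ in (6) by
$$\gamma_N=\frac{\mathbb E\,C(zH/k)}{z\,p(g)}.$$
The variable $H/k$ has mean $1$ and variance at most $1/k$, and $\mathbb EH^j\le(k+j)^j$ for positive integers $j$. Since $C$ grows at most polynomially, $\gamma_N\to p(z)/p(g)$. Whenever $\gamma_N<1$, define
$$\lambda=\frac{-\ln(1-\gamma_N)}{\ln(N/k)},\qquad x_1=\frac{\lambda g}{\gamma_Nk},\qquad x_0=\frac{kx_1}N.$$

Let $\nu$ be the measure with an atom of mass $k$ at $x_1$ and density $kx_1(x/x_1)^\lambda x^{-2}$ on $(x_0,x_1)$. Its mass is at most $kx_1/x_0=N$. Since $(x_0/x_1)^\lambda=1-\gamma_N$,
$$\int x\,d\nu=kx_1+\frac{kx_1\gamma_N}\lambda\ge(1+\lambda)g.$$
Draw the demands independently from $\nu/N$, placing the remaining probability at zero. We identify $H$ with the number of users who demand $x_1$.

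Fix an admissible tariff. All expectations below are finite, because $0\le m_i(\boldsymbol q)\le t_i(q_i+1,\boldsymbol q_{-i})$. Let
$$\bar m=\frac1N\sum\nolimits_i\mathbb E\,m_i(x_1,\boldsymbol q_{-i}).$$

*Step (i): the equilibrium surplus.* Fix $\boldsymbol q_{-i}$, and let $T(x)=t_i(x,\boldsymbol q_{-i})$, with right derivative $\dot T$. Almost everywhere, $x\dot T-T=x^2\frac{d}{dx}(T/x)$. Integrating by parts and using $T(x_0)\ge0$,
$$\int_{(x_0,x_1)}(x\dot T-T)\,d\nu\le kT(x_1)-\lambda\int_{(x_0,x_1)}T\,d\nu.$$
Adding the atom and using $T(x_1)\le x_1\dot T(x_1)$,
$$\int(x\dot T-T)\,d\nu\le(1+\lambda)kx_1\dot T(x_1)-\lambda\int T\,d\nu.$$
Divide by $N$, average over $\boldsymbol q_{-i}$, and sum over $i$. Budget balance and Jensen's inequality give $\mathbb E\sum_it_i\ge C((1+\lambda)g)\ge(1+\lambda)C(g)$. Hence
$$\mathbb E\,S\le\lambda(1+\lambda)\frac g{\gamma_N}\big(\bar m-\gamma_Np(g)\big).$$

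*Step (ii): the optimal surplus.* By independence,
$$\mathbb E[HM]\ge\mathbb E\sum_{i:\,q_i=x_1}m_i=k\bar m.$$
Since $C^*(M)\ge MzH/k-C(zH/k)$, it follows that
$$\mathbb E\,C^*(M)\ge z\big(\bar m-\gamma_Np(g)\big).$$

The two steps give $\mathbb ES\le\lambda(1+\lambda)\frac{g}{\gamma_Nz}\,\mathbb EC^*(M)$. As $\mathbb EC^*(M)>0$ and the tariff was arbitrary, Lemma 1(a) yields
$$r_N^*\le\lambda(1+\lambda)\frac g{\gamma_Nz}.\tag{10}$$
Multiply by $\ln N$, let $N\to\infty$, and use (6). ∎

### 5.3 Properties of the Mechanism

**Proof of Lemma 2.** We build a schedule for each total demand and then join the schedules.

*Step (i): a fixed total demand $g$.* Let $\beta=\max\{0,b-e^\kappa W\}$ and $\hat C(x)=C(x)-\beta x$. Define $\hat p$ and $\hat K$ from $\hat C$. Then $\hat K(z,g)\ge\kappa$ for all $z\in(0,g)$. For $\beta=0$ this is the definition of $\kappa$. For $\beta>0$ it follows from $\hat p(g)\ge e^\kappa W$ and $\hat p(g)-\hat p(z)\le W$.

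The function $\hat K(\cdot,g)$ tends to infinity at both ends of $(0,g)$. Let $z$ minimize it, and define $c$ and $\ell$ by (6) for $\hat C$. Because $0\le b-\beta=O(W)$, (4) gives
$$\ell\le\hat K(z,g)\le\hat K(g/2,g)=O(1).$$
Hence $c=\Omega(1)$, uniformly in $g$. With $m=\dot C(z)-\beta$, the first order condition at $z$ reads
$$m-\hat p(z)=c\ell m.$$

Define
$$f(u)=\beta+m(1+c)\frac u{c+u},\qquad0\le u\le1.$$
This function is non-negative and increasing, and $f-b$, $\dot f$ and $\ddot f$ are $O(W)$. Furthermore,
$$\int_0^1f=\beta+(1+c)(1-c\ell)m=p(g),\qquad f(1)=\dot C(z)\le\dot C(g).$$
Finally, $C^*(f(1))=z(m-\hat p(z))=zc\ell m$. Therefore
$$g\Big(\int_0^1\sqrt{\dot f}\Big)^2=gmc(1+c)\ell^2=\hat K(z,g)\,C^*(f(1))\ge\kappa\,C^*(f(1)).\tag{11}$$

*Step (ii): joining the schedules.* Take a small $\eta>0$. For $j\in\mathbb Z$, let $g_j=e^{j\eta^2}$, and let $f_j$ be the schedule of Step (i) for $g_j$. For $|\ln(g/g_j)|\le\eta^2$ put
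$$P^j(s,g)=p(g)+(1-\eta)\big(f_j(s/g)-p(g_j)\big).$$
It increases in $s$ and integrates to $C(g)$ over $[0,g]$. The values of $p$ and $\dot C$ at $g$ and at $g_j$ differ by $O(\eta^2W)$. Thus, with constants independent of $\eta$,
$$P^j\ge\eta\,p(g_j)-O(\eta^2W),\qquad P^j(g,g)\le\dot C(g)-\eta\,g\dot p(g)+O(\eta^2W).$$
By (4), $P^j$ satisfies (i) when $\eta$ is small.

Since $f_j(1)\ge p(g_j)$, we also have $P^j(g,g)\le f_j(1)+O(\eta^2W)$. By (5),
$$C^*(P^j(g,g))\le(1+O(\eta^2))\,C^*(f_j(1)).$$
Together with (11), this shows that $P^j$ satisfies (iii) with the constant $(1-O(\eta))\kappa$. Fix $\eta$ so small that this is at least $\kappa'$.

Choose a smooth $\chi\ge0$ supported in $[-1,1]$ whose integer translates sum to one, and set
$$P(s,g)=\sum\nolimits_j\chi(\eta^{-2}\ln g-j)\,P^j(s,g).$$
Convex combinations preserve (i). They preserve (iii) because $C^*$ is convex and $\phi\mapsto(\int\sqrt\phi)^2$ is concave on non-negative functions. As $\eta$ is now fixed, (ii) follows from the chain rule, (4), and the bounds on $f_j$. ∎

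**Proof of Proposition 1.** Symmetry is clear from (2).

*Step (i): budget balance and signs.* By (7) and Lemma 2(i), $\sum_iD_i(\boldsymbol q,a)=0$. Also $\sum_iZ_i=0$ and $\sum_i\sigma_i=C(g)$. So the budget is balanced.

Both $\sigma_i$ and $\sigma_i+D_i(\boldsymbol q,a)$ are integrals of non-negative prices. Since $s(a)\le g$, the sum $\sigma_i+I_i$ is a mixture of them and is non-negative. From $0\le\psi(u)\le u$ we get $Z_i\ge-q_ip(g)$. Hence
$$t_i\ge(\varepsilon-\varepsilon^2)\,q_ip(g).\tag{12}$$
The bill vanishes at $q_i=0$. It is continuous for $\boldsymbol q\ne0$, and also at the origin because $0\le t_i\le C(g)$.

*Step (ii): convexity.* Fix $\boldsymbol q_{-i}$, drop the index $i$, and regard each term of (2) as a function of $y=q_i>0$. Put
$$\Gamma(s,h)=h\big(P(s,h)-\dot C(s)\big),\qquad\omega(a,g)=\frac{\pi(a/(\delta g))}{\delta g^2}.$$
With $h=s(a)$, we have
$$I(y)=\int_0^\infty B(y,a)\,\omega(a,g)\,da,\qquad B(y,a)=\int_0^{\min\{y,a\}}\Gamma(\rho(x),h)\,dx.$$
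The weight $\omega$ vanishes unless $\delta g/2\le a\le\delta g$. It satisfies $\int\omega\,da=1/g$, and $\partial_g^j\omega=O(\delta^{-1}g^{-2-j})$ for $j=0,1,2$. For $0<s\le h\le g$, Lemma 2 gives
$$\Gamma=O(gW),\quad\Gamma_h=O(W),\quad h\Gamma_{hh}=O(W),\quad\Gamma_s\ge-g\ddot C(s),\quad\Gamma(h,h)\le0.$$
In particular $B=O(agW)$.

For $y>a$, the function $B$ does not depend on $y$. For $y<a$ we have $\partial h/\partial y=1$ and $y\le h$. Since $\ddot\sigma(y)=\ddot C(\rho(y))\dot\rho(y)$,
$$
\begin{aligned}
B_y&=\Gamma(\rho(y),h)+\int_0^y\Gamma_h\,dx=O(gW),\\
B_{yy}&=\Gamma_s(\rho(y),h)\,\dot\rho(y)+2\Gamma_h(\rho(y),h)+\int_0^y\Gamma_{hh}\,dx\ge-g\,\ddot\sigma(y)-O(W).
\end{aligned}
$$
As $a\downarrow y$ we have $h\to\rho(y)$, so $\Gamma(h,h)\le0$ gives $B_y(y,y^+)\le O(yW)$.

The derivative
$$\dot I=\int_y^\infty B_y\,\omega\,da+\int_0^\infty B\,\omega_g\,da$$
is $O(W)$ and locally Lipschitz. Almost everywhere,
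$$\ddot I=-B_y(y,y^+)\,\omega(y,g)+\int_y^\infty(B_{yy}\,\omega+2B_y\,\omega_g)\,da+\int_0^\infty B\,\omega_{gg}\,da.$$
The first two terms vanish when $y\ge\delta g$. Otherwise, they are at least $-O(W/g)$ and $-\ddot\sigma-O(W/g)$, respectively. The third term is $O(\delta W/g)$. Therefore
$$\ddot\sigma+\ddot I\ge-O\big(\delta+\mathbf 1_{\{y<\delta g\}}\big)\,W/g.\tag{13}$$

Next, let $u=y/g$. By (4),
$$\frac{d^2}{dy^2}\big(y\,p(g)\big)=2(1-u)\dot p(g)+u\,\ddot C(g)=\Omega(W/g).\tag{14}$$

Finally, $Z=(p(g)-b)\,[G\psi(u)-y\Phi(g)]$, where $\Phi(g)=\sum_{j\ne i}\psi(q_j/g)$. We have $0\le\dot\psi\le1$ and $0\le w\ddot\psi(w)\le1$. So $\Phi$, $g\dot\Phi$ and $g^2\ddot\Phi$ are $O(1)$, uniformly in $\delta$ and $N$. With (4), this gives $\dot Z=O(W)$ and
$$\ddot Z=\frac{(p(g)-b)(1-u)^3}{\delta g}\,\mathbf 1_{\{y<\delta g\}}+O(W/g).\tag{15}$$

Recall that $\delta=\varepsilon^3$, and insert (13)–(15) in (2). For $y\ge\delta g$, the term $\Omega(\varepsilon W/g)$ from (14) exceeds the errors, which are $O(\varepsilon^2W/g)$. For $y<\delta g$, the term $\Omega(W/(\varepsilon g))$ from (15) exceeds the errors, which are $O(W/g)$. Hence, for small $\varepsilon$,
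$$\ddot t=\Omega(\varepsilon W/g)\ \text{ almost everywhere},\qquad\dot t=b+O(W).\tag{16}$$
As $\dot t$ is locally Lipschitz for $y>0$, the bill is convex and differentiable in $y$. The tariff is therefore admissible, and it has a NE by (12) and Lemma 1(c).

*Step (iii): efficiency.* We verify the hypothesis of Lemma 1(b). At $\boldsymbol q=0$ we have $M=b$, and there is nothing to prove. Let $\boldsymbol q\neq0$ have total demand $g$.

Suppose first that $q_i\ge\delta g/2$ for some $i$. For $y\in[q_i/2,q_i]$, the total $G+y$ lies in $[g/2,g]$. So (16) gives
$$S\ge\int_{q_i/2}^{q_i}y\,\ddot t(y)\,dy=\Omega(\varepsilon\delta^2gW).$$
By (5) and (16), $C^*(M)=O(gW)$. Thus $S/C^*(M)$ is bounded below by a positive number independent of $N$.

Suppose now that $q_j<\delta g/2$ for all $j$. Then $s(a)=g$ on the support of $\omega$, and the same holds at nearby demand vectors. Hence
$$\sigma_i+I_i=\int_0^{q_i}P(s(x),g)\,dx,\qquad\frac{\partial(\sigma_i+I_i)}{\partial q_i}=P(s(q_i),g)+O(q_iW/g).$$
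It follows that $M\le P(g,g)+O(\varepsilon W)$. Since $P(g,g)\ge p(g)$, (5) gives
$$C^*(M)\le(1+O(\varepsilon))\,C^*(P(g,g)).$$

By (8), the first term of (2) contributes to $S$ at least
$$(1-\varepsilon)\int_0^gx\,n^2P_s(s(x),g)\,dx-O(W/g)\sum\nolimits_iq_i^2.$$
The second term contributes a non-negative amount. By (15), the third contributes
$$\varepsilon^2\sum\nolimits_i\int_0^{q_i}y\,\ddot Z_i(y)\,dy=\Omega\big(W/(\varepsilon g)\big)\sum\nolimits_iq_i^2,$$
which covers the error in the first. So (9) yields
$$S\ge\frac{1-\varepsilon}{\ln(N/\varepsilon)}\Big(\int_{\varepsilon g}^g\sqrt{P_s}\,ds\Big)^2.$$
By Lemma 2 and (5), the integral of $\sqrt{P_s}$ is $O(\varepsilon\sqrt{gW})$ over $[0,\varepsilon g]$ and $\Omega(\sqrt{gW})$ over $[0,g]$. Lemma 2(iii) now gives
$$S\ge\frac{(1-O(\varepsilon))\,\kappa'}{\ln(N/\varepsilon)}\,C^*(M).$$
For large $N$ this inequality also holds in the first case, and Lemma 1(b) completes the proof. ∎

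**Proof of Theorem 1.** Lemma 3 gives $\limsup_Nr_N^*\ln N\le\kappa$. For the lower bound, apply Proposition 1, let $\varepsilon\to0$, and then let $\kappa'\to\kappa$. ∎

**Proof of Corollary 1.** For the cost (1), $\gamma=p(z)/p(g)\ge(z/g)^d$. By (6),
$$K(z,g)\ge-\gamma^{-1-1/d}\ln(1-\gamma).$$
Equality holds in the limit $g\to\infty$ with $z/g$ fixed, and every $\gamma\in(0,1)$ arises in such a limit. The right side tends to infinity at both ends of $(0,1)$. Its stationary points satisfy $c\ell=d/(d+1)$. This equation has exactly one solution, because $c\ln(1+1/c)$ increases strictly from $0$ to $1$. Substituting $\ell=d/((d+1)c_d)$ gives the formula. ∎

### 5.4 Efficiency Loss of the Serial Rule

**Proof of Theorem 2.** For the serial rule, $m_i=\dot C(s(q_i))$. Hence, using (8),
$$C^*(M)=g\dot C(g)-C(g),\qquad S=\int_0^g x\,n^2\,\ddot C(s)\,dx.$$

*Step (i): lower bound.* By (4), the integral of $\sqrt{\ddot C}$ is $O(\sqrt{\varepsilon gW})$ over $[0,\varepsilon g]$ and $\Omega(\sqrt{gW})$ over $[0,g]$. So (9) and Lemma 1(b) give
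$$r_N(\sigma)\ge\frac{(1-O(\sqrt\varepsilon))\,\kappa_\sigma}{\ln(N/\varepsilon)}.$$
Let $N\to\infty$ and then $\varepsilon\to0$.

*Step (ii): upper bound.* Fix $g$ and a smooth positive function $w$ on $[0,\infty)$ with $\int_0^g1/w=1$. In this step, constants may depend on both. Let $F$ solve $\dot F=-w(F)$ with $F(0)=g$, so that $F(1)=0$. Put $L=\ln N$ and
$$u_k=\frac{\ln k}L,\qquad q_k=\frac{w(F(u_k))}{kL}\quad(1\le k\le N),\qquad q_{N+1}=0.$$
For large $N$ the demands decrease with $k$. On $(q_{k+1},q_k)$ we have $n(x)=k$, and comparing a sum with an integral gives
$$s(x)=kx+\sum\nolimits_{j>k}q_j=F(u_k)+O(1/L).$$
Thus $\|\boldsymbol q\|\to g$ and $L\,x\,n(x)\le w(s(x))+O(1/L)$. Consequently $LS\le\int_0^gw\ddot C+o(1)$.

Now let $w$ approximate a multiple of $\ddot C(\max\{\cdot,\tau\})^{-1/2}$ uniformly on $[0,g]$, and let $\tau\downarrow0$. Before normalization, the interval $[0,\tau]$ contributes $O(\sqrt{\tau W(\tau)})$ to both $\int1/w$ and $\int w\ddot C$, by (4). Hence the normalized integral $\int_0^gw\ddot C$ tends to $(\int_0^g\sqrt{\ddot C})^2$. Lemma 1(a) gives $\limsup_Nr_N(\sigma)\ln N\le\kappa_\sigma$.

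*Step (iii): strict inequality.* Take $z<g$ with $K(z,g)\le\kappa+1$, and use the parameters (6). By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\Big(\int_0^g\sqrt{\ddot C}\Big)^2&\le\int_0^g\frac{dx}{cg+x}\int_0^g(cg+x)\ddot C(x)\,dx\\
&\le\ell\big[(1+c)g\dot C(g)-C(g)\big]=K(z,g)\big[z\dot C(g)-C(z)\big].
\end{aligned}
$$
Since $\ell\le\kappa+1$, we have $p(g)-p(z)=e^{-\ell}p(g)=\Omega(W)$. By (4), this forces $g-z=\Omega(g)$. Therefore
$$\big[g\dot C(g)-C(g)\big]-\big[z\dot C(g)-C(z)\big]=\int_z^g\big(\dot C(g)-\dot C(x)\big)dx=\Omega(gW),$$
while $g\dot C(g)-C(g)\le gW$. It follows that $\kappa_\sigma\le(1-\theta)K(z,g)$ for some $\theta>0$ independent of the pair $(z,g)$. Taking the infimum gives $\kappa_\sigma\le(1-\theta)\kappa$. ∎

### 5.5 Properties of the Tariff in Closed Form

**Proof of Theorem 3.** Subtracting $bg$ from the cost and $bq_i$ from each bill changes neither $S$ nor $C^*(M)$, so we may assume $b=0$. Write $c=c_d$ and $f(u)=(d+1)u/(c+u)$. Then
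$$t_i=p(g)R_i,\qquad R_i=\int_0^{q_i}f(s(x)/g)\,dx.$$

*Step (i): admissibility.* We have $\int_0^1f=(d+1)(1-c\ell)=1$, so the budget is balanced by (7). The function $f$ is increasing and concave, with $f(0)=0$ and integral $1$. Hence $u\le f(u)\le2$ on $[0,1]$.

Convexity of $p$ and $p(0)=0$ give $g\dot p\ge p$. Thus $t_i\ge p(g)q_i^2/(2g)\ge q_ip(q_i)/2$, which gives non-negativity and the growth condition of Lemma 1(c). Continuity follows as in Proposition 1.

For convexity, fix $\boldsymbol q_{-i}$ and put $y=q_i$, $u=\rho(y)/g$ and $v=\rho(x)/g$. Since $\dot\rho\ge1$, we have $dx/g\le dv$. Let
$$\phi(u)=f(u)-u\dot f(u)=\int_0^uv\,|\ddot f(v)|\,dv\ge0.$$
Differentiating with respect to $y$ gives
$$\dot R=f(u)-\int_0^yv\dot f(v)\,\frac{dx}g\ge f(u)-\int_0^u\dot f=0,$$
$$2\dot R+g\ddot R=\dot f(u)\dot\rho(y)+2\phi(u)-\int_0^yv^2|\ddot f(v)|\,\frac{dx}g\ge\phi(u)\ge0.$$
The first derivative of the bill is locally Lipschitz for $y>0$, and almost everywhere
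$$\ddot t=\ddot pR+2\dot p\dot R+p\ddot R\ge\frac pg\,(2\dot R+g\ddot R)\ge0.$$
So the tariff is admissible and has a NE.

*Step (ii): the equilibrium surplus.* Fix $\boldsymbol q\ne0$, and choose units in which $g=1$ and $p(1)=1$. Then $1\le\dot p(1)\le d$, and
$$m_i=f(s(q_i))+e_i,\qquad e_i=\int_0^{q_i}\big[\dot p(1)f(s)-s\dot f(s)\big]dx\in[0,2d\,q_i].$$
Let $\bar e=\max_ie_i$ and $w(x)=n(x)\sqrt{\dot f(s(x))}$. By (8),
$$S=\int xw^2\,dx+\sum\nolimits_iq_ie_i\ge\int xw^2\,dx+\frac{\bar e^2}{2d}.$$
Moreover, $(\int w)^2=(\int_0^1\sqrt{\dot f})^2=(d+1)c\ell^2=d\ell$.

On $[0,\max_iq_i)$ the function $w$ is non-increasing, with values between $w_0=\sqrt{\dot f(1)}$ and $w_1=N\sqrt{\dot f(0)}=Ne^\ell w_0$. Let $X(\tau)$ be the length of the interval $\{w>\tau\}$. It is constant for $0\le\tau<w_0$. Hence
$$\int w=\int_0^{w_1}X\,d\tau,\qquad\int xw^2\,dx=\int_0^{w_1}\tau X^2d\tau=\int_0^{w_0}\frac{w_0}2X^2d\tau+\int_{w_0}^{w_1}\tau X^2d\tau.$$
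The Cauchy–Schwarz inequality gives $(\int w)^2\le L\int xw^2dx$, where now $L=2+\ln(w_1/w_0)=\ln N+\ell+2$. Therefore
$$S\ge\frac{d\ell}L+\frac{\bar e^2}{2d}.\tag{17}$$

*Step (iii): the optimal surplus.* The hypotheses give $C(x)\ge x^{d+1}$ for $x\le1$, and $\dot C(x)\ge2p(x)\ge2x$ for $x\ge1$. Since $f(1)=(d+1)/(1+c)\le2$, the maximizer in $C^*(f(1))$ is at most $1$. Thus
$$C^*(f(1))\le\max_{x\ge0}\{f(1)x-x^{d+1}\}=d(1+c)^{-1-1/d}=\frac{d\ell}{\kappa_d}.$$
We have $M\le f(1)+\bar e\le2(d+1)$, and $C^*$ is $(d+1)$-Lipschitz on $[0,2(d+1)]$. By the inequality of arithmetic and geometric means and (17),
$$
\begin{aligned}
C^*(M)&\le\frac{d\ell}{\kappa_d}+(d+1)\bar e\le\frac L{\kappa_d}\Big(\frac{d\ell}L+\frac{\bar e^2}{2d}\Big)+\frac{d\,\kappa_d(d+1)^2}{2L}\\
&\le\Big(\frac L{\kappa_d}+\frac{\kappa_d(d+1)^2}{2\ell}\Big)S.
\end{aligned}
$$
Lemma 1(b) proves the first bound of the theorem.

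*Step (iv): costs of the form (1).* We return to a general $b\ge0$. If all $d_j\ge1$, then $p$ is convex and $g\dot p\le d(p-b)$, term by term. In (10), take $z=(1+c_d)^{-1/d}g$ and let $g\to\infty$, with $N$ large and fixed. The moment bound for $H$ gives
$$\gamma_N\to\frac{\mathbb E\,(H/k)^{d+1}}{1+c_d}=\frac{1+O(1/\ln N)}{1+c_d}.$$
Hence
$$r_N^*\le\frac{\kappa_d\,(1+O(1/\ln N))}{\ln N-\ln\ln N}.$$
Taking reciprocals completes the proof. ∎
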